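# Lower restricted isometry for sparse projection matrices below the square-root barrier

Claude

*Autonomous unpublished manuscript*

***Abstract*—In this paper, we revisit a concentration inequality for sparse real-valued projection matrices stated by Abdolhosseini Moghadam and Radha. When the compression ratio is a small constant, its upper half is impossible for sparse matrices with unit columns. Its lower half then needs order $\sqrt n$ non-zeros per column whenever the entries have independent random signs. We show that this square-root barrier can be passed. For all fixed $\epsilon,\rho,\gamma\in(0,1/2]$ and large $n$, we construct a random matrix with $n$ unit columns, at most $\rho n$ rows, and at most $n^\gamma$ non-zeros per column. It retains a $1-\epsilon$ fraction of the squared norm of any given vector with probability at least $1-e^{-cn}$, and of all $cn$-sparse vectors simultaneously. Here $c=(\epsilon\rho)^{O(1/\gamma^2)}$.**

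Keywords: Compressed sensing, sparse matrices, restricted isometry, bilinear forms

## I. INTRODUCTION

Compressed Sensing recovers a $k$-sparse signal $x\in\mathbb R^n$ from samples $y=\boldsymbol Px$, where $\boldsymbol P\in\mathbb R^{m\times n}$ and $m<n$. Combinatorial decoders favor matrices with few non-zeros per column, say $d$. Convex decoders are usually analyzed through the Restricted Isometry Property (RIP). To serve both, Theorem 1 of [1] places Gaussian entries at $d=O(\log(n/k))$ random positions of each column and asserts that

$$\Pr\big(\,|\|\boldsymbol Px\|_2^2-\|x\|_2^2|\ge\epsilon\|x\|_2^2\,\big)\le 2e^{-mc_0(\epsilon)}.\tag{1}$$

Its proof works in the regime where $k$ and $m$ are proportional to $n$, and RIP is then deduced from [2].

As stated, (1) is incorrect. For $x=e_1$, the variable $\|\boldsymbol Px\|_2^2$ is $\chi^2_d/d$, which deviates with probability $e^{-O(d)}$. Moreover, two-sided RIP forces dense columns [3][4]. The question that remains is how sparse $\boldsymbol P$ can be if only the *lower* half of (1) is required, under the same normalization $E\|\boldsymbol Px\|_2^2=\|x\|_2^2$. This is the half that controls the noise amplification of Basis Pursuit.

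The sparse Johnson–Lindenstrauss bounds of [5][6] reach an exponent proportional to $n$ only when $d$ is proportional to $n$. Tanner constructions [7] give much sparser matrices whose kernels have constant distortion, but they do not give a lower isometry constant close to the column norm. Random biregular sign matrices nearly annihilate certain sparse tree-shaped vectors [8]. Very sparse one-sided embeddings are known for a fixed subspace and constant failure probability [9].

We first identify a barrier common to the ensembles of [1][5][6][8]. Suppose $m/n$ is a sufficiently small constant. Then *every* ensemble with independent signs, whatever its pattern and magnitudes, needs $d=\Omega(\sqrt n)$ for the lower half of (1). Our main result shows that dependent entries do polynomially better. For every fixed $\gamma>0$, distortion and compression ratio, $d\le n^\gamma$ suffices, both for the lower half of (1) and for lower RIP of order proportional to $n$. The constants depend on these three parameters. To our knowledge, no earlier construction passes the square-root barrier in this setting.

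Section II builds the matrices, and Section III proves the main theorem. Section IV proves the two impossibility results, and Section V concludes.

## II. A GENERAL FRAMEWORK FOR THE PROJECTION MATRICES

We write $|x|=\|x\|_2$ for vectors, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. Absolute positive constants $C,c$ may change from line to line. We use the following standard facts; see [10] for (T1), (T2), (T4) and [11] for (T3).

- **(T1)** If each of $p$ random variables is a $\sigma$-Lipschitz function of a standard Gaussian vector and has mean at most $\mu$, their expected maximum is at most $\mu+\sigma\sqrt{2\log p}$.
- **(T2)** (Slepian) Of two centered Gaussian processes with equal variances, the one with larger covariances has the smaller expected supremum.
- **(T3)** A sum of $b$ independent centered $L\times L$ matrices of norm at most one has norm at least $\lambda b$ with probability at most $2Le^{-\lambda^2b/3}$, for $0<\lambda\le1$.
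- **(T4)** (Hanson–Wright) For a vector $\xi$ of independent uniform signs, $\Pr(|\xi^TM\xi-\operatorname{tr}M|\ge t)\le2\exp(-c\min\{t^2/\|M\|_F^2,\ t/\|M\|\})$.

Throughout this section, $q$ is a power of two exceeding a large absolute constant, $r\ge8$, and $2\le s\le q$. Let $\mathcal X$ be the set of $r\times r$ matrices over $\mathbb F_q$, and put $H=|\mathcal X|=q^{r^2}$. Let $Q\ge H^{50}$ be a power of $q$, and put

$$N=Q^{2r},\qquad b=Q^2,\qquad n_1=HN,\qquad \alpha=H^{-20}.$$

Note that $\log n_1=O(\log^2Q)$.

The construction has three parts. A small seed matrix has the property that no column can be appreciably cancelled by columns at non-maximal rank distance from it. Each seed column is then replaced by an orthonormal basis, so that columns at maximal rank distance are nearly orthogonal on the relevant sparse vectors. Finally, a few permuted copies are stacked.

### A. The seed matrix

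The seed lives on the bilinear forms scheme of Delsarte [12].

**Lemma 1.** *There is a matrix $F$ with at most $2H/q$ rows and unit columns $f_X$, $X\in\mathcal X$, with the following properties.*

*(a) Each column has at most $q^{2r}$ non-zeros. If $f_X$ and $f_{X'}$ are non-zero in a common row, then $\operatorname{rank}(X-X')\le2$.*

*(b) There are vectors $\phi_X$ with $|\phi_X|^2\le1+C/q$ and $\langle\phi_X,f_X\rangle=1$. For $X'\ne X$, the product $\langle\phi_X,f_{X'}\rangle$ is zero if $X-X'$ is singular, and has modulus at most one otherwise.*

Proof: The number $\binom uj_q$ of $j$-dimensional subspaces of $\mathbb F_q^u$ satisfies

$$q^{j(u-j)}\le\binom uj_q\le\beta q^{j(u-j)},\qquad \beta=\prod_{l\ge1}(1-q^{-l})^{-1}\le1+\frac2q.\tag{2}$$

For a subspace $V\subseteq\mathbb F_q^r$, let $\mathcal X_V=\{X:\operatorname{im}X\subseteq V\}$. Let $F_j$ have one row for each coset of each $\mathcal X_V$ with $\dim V=j$, equal to $\binom rj_q^{-1/2}$ times the indicator of that coset. Its columns are unit vectors. Set

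$$F=\begin{bmatrix}\sqrt{1-1/q}\;F_1\\ q^{-1/2}F_2\end{bmatrix}.$$

Since $|\mathcal X_V|=q^{r\dim V}$, there are at most $\beta(q^{-1}+q^{-4})H\le 2H/q$ rows. Part (a) follows from the definition and (2).

For (b), let $h_j$ be the average of the indicators of $\mathcal X_V$ over $\dim V=j$. Then $F_j^TF_j$ is convolution with $h_j$. Define

$$g=\sum_{j=1}^r\pi_jh_j,\qquad \pi_j=(-1)^{j+1}\binom rj_q\,q^{\binom{r-j}2-\binom r2}.$$

By (2), $|\pi_j|\le\beta q^{-j(j-1)/2}$. The $q$-binomial theorem gives, for every proper subspace $U$,

$$\sum_{V\supseteq U}(-1)^{r-\dim V}q^{\binom{r-\dim V}{2}}=0 .$$

Take $U=\operatorname{im}X$, and note that the term $V=0$ is absent from $g$. We obtain

$$g(0)=1,\qquad g(X)=0\ \text{ if }0<\operatorname{rank}X<r,\qquad |g(X)|=q^{-\binom r2}\ \text{ if }\operatorname{rank}X=r.\tag{3}$$

It remains to write $g=F^T\phi_0$ with $\phi_0$ short. The point is that the rows of $F_2$ alone represent every $h_j$, $j\ge2$, cheaply enough.

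The characters of $\mathcal X$ are $\chi_M(X)=(-1)^{\operatorname{Tr}(\operatorname{tr}M^TX)}$, where $\operatorname{Tr}$ is the trace to $\mathbb F_2$. The indicator of $\mathcal X_V$ is the average of $\chi_M$ over all $M$ with $V\subseteq\ker M^T$. Hence $h_j=\sum_M\lambda_j(M)\chi_M$, where $\lambda_j$ is the probability distribution

$$\lambda_j(M)=q^{-r(r-j)}\binom{u}{j}_q\Big/\binom rj_q,\qquad u=\dim\ker M^T .$$

For $u\ge j\ge2$, (2) yields $\lambda_j(M)/\lambda_2(M)\le\beta^2q^{(j-2)u}$.

Under $\lambda_j$, the number $u-j$ is the nullity of a uniformly random linear map from $\mathbb F_q^{r-j}$ to $\mathbb F_q^r$. A union bound over $i$-dimensional subspaces shows that it equals $i$ with probability at most $\binom{r-j}{i}_qq^{-ri}\le\beta q^{-i(j+i)}$. Consequently

$$\sum_{M:\,\lambda_2(M)>0}\frac{\lambda_j(M)^2}{\lambda_2(M)}\le\beta^3q^{j(j-2)}\sum_{i\ge0}q^{-i(i+2)}\le2q^{j(j-2)}.\tag{4}$$

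The eigenvalue of $F_2^TF_2$ on $\chi_M$ is $H\lambda_2(M)$, and $\lambda_j$ vanishes wherever $\lambda_2$ does. So $F_2^T\zeta_j=h_j$ is solvable, and its least-norm solution has $|\zeta_j|^2$ equal to the left side of (4). Put

$$\phi_0=\Big(\frac{\pi_1F_1e_0}{\sqrt{1-1/q}},\ \ \sqrt q\sum_{j=2}^r\pi_j\zeta_j\Big).$$

Then $F^T\phi_0=g$, and

$$|\phi_0|^2\le\frac{\beta^2}{1-1/q}+2\beta^2q\Big(\sum_{j\ge2}q^{-j/2}\Big)^2\le1+\frac Cq .$$

Translation by $X$ permutes the cosets. It carries $\phi_0$ to a vector $\phi_X$ of the same norm with $\langle\phi_X,f_{X'}\rangle=g(X'-X)$. Now (3) gives (b). ■

### B. Replacing columns by bases

The following bases are of the quadratic-phase type familiar from Kerdock codes [13].

**Lemma 2.** *There are real orthogonal $N\times N$ matrices $U_X$, $X\in\mathcal X$, with the following property. If $\operatorname{rank}(X-X')=t$, every column of $U_{X'}^TU_X$ has exactly $Q^{2t}$ non-zeros, each of modulus $Q^{-t}$.*

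Proof: Let $\psi$ be a non-trivial additive character of $\mathbb F_Q\supseteq\mathbb F_q$. Its values are $\pm1$. Let $U_X$ be the convolution operator on $\mathbb F_Q^r\times\mathbb F_Q^r$ with Fourier multiplier $\psi(u^TXv)$. It is real orthogonal, and $U_{X'}^TU_X=U_{X-X'}$. The kernel of $U_X$ at $(a,a')$ is

$$Q^{-2r}\sum_{u,v}\psi(u^TXv+a^Tu+a'^Tv)=Q^{-r}\sum_{u:\,X^Tu=a'}\psi(a^Tu).$$

This is non-zero exactly when $a'\in\operatorname{im}X^T$ and $a\perp\ker X^T$. Its modulus is then $Q^{-\operatorname{rank}X}$. ■

Split the $N$ coordinates into blocks of size $b$, and write $x_i$ for the $i$-th block of $x$. Let $S$ be the set of vectors with $|x|\le1$ and at most $\alpha b$ non-zeros in each block. Let $O$ be block diagonal with independent Haar orthogonal blocks.

We record two estimates. First, let $\Gamma$ be block diagonal with independent standard Gaussian blocks. For every seminorm $\Phi$ on matrices,

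$$E\Phi(O)\le Cb^{-1/2}E\Phi(\Gamma).\tag{5}$$

This is a comparison of Marcus and Pisier [14]. Indeed, a block $G$ of $\Gamma$ is the product of a Haar matrix and the independent matrix $(G^TG)^{1/2}$, whose mean is $\kappa I$. We have $(E\|G\|_F)^2\le b\kappa\,E\|G\|$, so $\kappa\ge c\sqrt b$. Jensen's inequality gives (5).

Second, by (T1), any collection of at most $N^2$ standard Gaussian vectors $g$ in $\mathbb R^b$ satisfies

$$E\max\|g\|_4\le(3b)^{1/4}+2\sqrt{\log N}\le3b^{1/4}.\tag{6}$$

We also use the Hölder bound $\langle u,z\rangle\le k^{1/4}\|u\|_4|z|$ for $k$-sparse $z$.

**Lemma 3.** *Let $f$ be a seminorm on $\mathbb R^N$ with $f(u)\le|u|$. Let $\bar f$ be the supremum of $Ef(u)$ over vectors $u$ with independent centered Gaussian coordinates and $E|u|^2=1$. Then*

$$E\sup_{x\in S}f(Ox)\le C(r\bar f+\alpha^{1/4}).$$

Proof: Write $f(u)=\sup_{w\in W}\langle w,u\rangle$, with $W$ contained in the unit ball. Following the Chevet–Gordon argument [15] block by block, consider on $W\times S$ the processes

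$$Z=\sum_i\big(\langle w_i,\Gamma_ix_i\rangle+|w_i||x_i|\nu_i\big),\qquad Z'=\sum_i\big(|x_i|\langle g_i,w_i\rangle+|w_i|\langle g_i',x_i\rangle\big).$$

Here $\Gamma_i,\nu_i,g_i,g_i'$ are independent and standard Gaussian. The variances agree. At $(w,x)$ and $(w',x')$, the covariance of $Z$ exceeds that of $Z'$ by

$$\sum_i\big(|w_i||w_i'|-\langle w_i,w_i'\rangle\big)\big(|x_i||x_i'|-\langle x_i,x_i'\rangle\big)\ge0 .$$

Apply (T2), and remove the $\nu_i$ by Jensen's inequality. The second part of $Z'$ is at most $(\alpha b)^{1/4}\max_i\|g_i'\|_4$. With (5) and (6), this yields

$$E\sup_{x\in S}f(Ox)\le C\,E\sup_{|\tau|\le1}f(\Psi\tau)+C\alpha^{1/4},\qquad \Psi\tau=(\tau_ig_i/\sqrt b)_i .\tag{7}$$

The vector $\tau$ has $Q^{2r-2}$ coordinates. Round them toward zero to multiples of $1/N$. Since $E\|\Psi\|\le2$ by (T1), this changes the expected supremum by at most $2N^{-1/2}$.

Sort the coordinates by decreasing modulus. Form $2r-2$ groups, the first holding ranks $1,\dots,Q$, and the $j$-th holding ranks in $(Q^{j-1},Q^j]$. The $j$-th group is a vector $\tau'$ with $|\tau'|\le1$ and at most $Q^j$ non-zeros, each of modulus at most $Q^{-(j-1)/2}$. There are at most $N^{3Q^j}$ such rounded vectors.

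For each of them, $f(\Psi\tau')$ has mean at most $\bar f$ and is $Q^{-(j+1)/2}$-Lipschitz in $(g_i)$. By (T1), their expected maximum is at most $\bar f+\sqrt{6\log N/Q}$. Summing over the groups,

$$E\sup_{|\tau|\le1}f(\Psi\tau)\le2r\bar f+2r\sqrt{6\log N/Q}+2N^{-1/2}\le 2r\bar f+Q^{-1/4}.$$

Since $1/Q\le\alpha$, the lemma follows from (7). ■

**Lemma 4.** *There are block diagonal orthogonal matrices $O_X$ such that $T_X=U_XO_X$ satisfy*

$$|\langle T_Xv,T_{X'}z\rangle|\le H^{-2}\qquad (X\ne X',\ v\in S)$$

*in each of two cases:*

*(a) $z\in S$;*

*(b) $X-X'$ is invertible, $|z|\le1$, and $z$ has at most $\alpha N$ non-zeros.*

Proof: Take the $O_X$ to be independent copies of $O$. Fix $X\ne X'$ and one of the two cases. Let $w_l$ be the $l$-th column of $U_{X'}^TU_X$. Let $M=O_{X'}^TU_{X'}^TU_X$, with columns $M_l=O_{X'}^Tw_l$. Denote their blocks by $w_{l,i}$ and $M_{l,i}$. By (5) and (6),

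$$\Theta:=\max_{l,i:\,w_{l,i}\ne0}\frac{b^{1/4}\|M_{l,i}\|_4}{|w_{l,i}|}\quad\text{satisfies}\quad E\Theta\le C .$$

Condition on $O_{X'}$, and let $f(u)=\sup_z\langle Mu,z\rangle$ over the vectors $z$ of the chosen case. This is a seminorm bounded by $|u|$. The quantity to be bounded is $\sup_{v\in S}f(O_Xv)$.

Let $u$ have independent centered Gaussian coordinates with variances $\theta_l$ summing to one. The Gaussian fourth moment and Minkowski's inequality give, for each set $I$ of coordinates,

$$E\|(Mu)_I\|_4^2\le\sqrt3\sum_l\theta_l\|(M_l)_I\|_4^2 .\tag{8}$$

In case (a), $f(u)^2\le(\alpha b)^{1/2}\sum_i\|(Mu)_i\|_4^2$. Since $\sum_i|w_{l,i}|^2=1$, (8) gives $Ef(u)^2\le\sqrt{3\alpha}\,\Theta^2$.

In case (b), $f(u)^2\le(\alpha N)^{1/2}\|Mu\|_4^2$. Lemma 2 gives $|w_{l,i}|^2=b/N$, so $\|M_l\|_4^4\le\Theta^4/N$. Again (8) gives $Ef(u)^2\le\sqrt{3\alpha}\,\Theta^2$.

Thus $\bar f\le2\Theta\alpha^{1/4}$ in both cases. By Lemma 3, the expected supremum is at most $Cr\alpha^{1/4}$. The sum over all pairs and both cases has expectation at most $CrH^2\alpha^{1/4}=CrH^{-3}\le H^{-2}$. Some outcome attains this bound. ■

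### C. Stacking permuted copies

View $\mathbb R^{n_1}$ as $H$ copies of $\mathbb R^N$, with the same blocks of size $b$. The next lemma uses expansion in the manner of [7][16].

**Lemma 5.** *There are permutation matrices $\Pi_1,\dots,\Pi_s$ with the following property. Let $x\in\mathbb R^{n_1}$ be a unit vector with at most $H^{-50}n_1$ non-zeros. Then some coordinates of each $\Pi_tx$ can be set to zero so that the resulting vectors $v^t$ have at most $\alpha b$ non-zeros per block, and $\frac1s\sum_t|v^t|^2\ge1-2/s$.*

Proof: Let $L=n_1/b$, and label the coordinates by $(i,p)$, where $i\le L$ is the block and $p\le b$. Let $\Pi_t$ send $(i,p)$ to $(\sigma_{t,p}(i),p)$, with independent uniform permutations $\sigma_{t,p}$.

For $t\ne t'$, let $K_{ii'}$ count the coordinates sent to block $i$ by $\Pi_t$ and to block $i'$ by $\Pi_{t'}$. Then $K$ is a sum of $b$ independent uniform permutation matrices. Put $\lambda=H^{-25}$, so that $\lambda^2b\ge Q$. By (T3) and a union bound, we can fix the permutations so that, for every pair $t\neq t'$,

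$$\|K-(b/L)\mathbf 1\mathbf 1^T\|\le\lambda b .\tag{9}$$

Let $a_{t,i}$ be the mean square of the entries of $\Pi_tx$ in block $i$, so that $\sum_ia_{t,i}=1/b$. Suppose $\Pi_t$ sends coordinate $j$ to block $i$. Keep it if $x_j^2>a_{t,i}/\alpha$, and discard it otherwise. At most $\alpha b$ coordinates are kept in each block.

Consider the coordinates discarded in both copies $t$ and $t'$. Those for which one of the two block means is at most $1/(\lambda n_1)$ have total squared mass at most $H^{-50}/(\lambda\alpha)=\lambda/\alpha$.

For the others, let $u_i=\sqrt{a_{t,i}}$ if $a_{t,i}>1/(\lambda n_1)$, and $u_i=0$ otherwise. Define $u'$ likewise from $t'$. Both vectors have squared Euclidean norm at most $1/b$ and $\ell_1$ norm at most $\sqrt{\lambda n_1}/b$. By (9), the squared mass in question is at most $u^TKu'/\alpha\le2\lambda/\alpha$.

So each pair of copies discards common mass at most $3\lambda/\alpha=3H^{-5}$. Every integer $e\ge0$ satisfies $e\le1+\binom e2$. Applying this to the number of copies that discard a coordinate, the total discarded mass is at most $1+3\binom s2H^{-5}\le2$. ■

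Algorithm 1 assembles these parts.

> **Inputs:** $q,r,s,Q$ and $n\ge n_1$. **Output:** $\boldsymbol P$.
> 1. For each row $\ell$ of $F$, choose $X_\ell$ with $F_{\ell,X_\ell}\ne0$.
> 2. Let $A_0$ be the block matrix whose $(\ell,X)$ block is $F_{\ell,X}\,U_{X_\ell}^TT_X$.
> 3. Let $A_1$ be the vertical stack of $s^{-1/2}A_0\Pi_t$, $t=1,\dots,s$.
> 4. Let $A$ be the direct sum of $\lceil n/n_1\rceil$ copies of $A_1$, keeping only $n$ columns.
> 5. Return $\boldsymbol P=AD$, where $D$ is diagonal with independent uniform signs.
>
> Algorithm 1. Construction of the projection matrix.

## III. RESTRICTED ISOMETRY PROPERTY

We say that a matrix has *lower RIP* of order $k$ with constant $\epsilon$ if $\|\boldsymbol Px\|_2^2\ge(1-\epsilon)\|x\|_2^2$ for all $k$-sparse $x$.

**Theorem 1.** *There is an absolute constant $C_0$ with the following property. Let $\epsilon,\rho,\gamma\in(0,1/2]$, put $\Lambda=(\epsilon\rho)^{-C_0/\gamma^2}$, and assume $n^\gamma\ge\Lambda$. Then there is a random matrix $\boldsymbol P\in\mathbb R^{m\times n}$, $m\le\rho n$, whose columns are unit vectors with at most $n^\gamma$ non-zeros each, such that:*

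*(a) For every $x\ne0$, we have $E\|\boldsymbol Px\|_2^2=\|x\|_2^2$ and*

$$\Pr\big(\|\boldsymbol Px\|_2^2\le(1-\epsilon)\|x\|_2^2\big)\le e^{-n/\Lambda}.$$

*(b) Every realization satisfies $\|\boldsymbol P\|^2\le\Lambda$ and*

$$\|\boldsymbol Px\|_2^2\ge(1-\epsilon)\|x\|_2^2\qquad\text{whenever }\|x\|_1\le2\sqrt{n/\Lambda}\,\|x\|_2 .$$

*In particular, it has lower RIP of order $n/\Lambda$ with constant $\epsilon$.*

Proof: Take $r=\lceil4/\gamma\rceil$ and $s=\lceil8/\epsilon\rceil$. Let $q$ be the least power of two above $C_1/(\epsilon\rho)$, for a large absolute constant $C_1$. Since $r\le5/\gamma$ and $\epsilon\rho\le1/4$, we can choose $C_0$ so that $\Lambda\ge H^{600}$. Then $n\ge\Lambda^{1/\gamma}\ge H^{120r}$.

Let $Q$ be the largest power of $q$ with $n_1=HQ^{2r}\le n$. It satisfies $Q\ge H^{50}$, and $n_1\ge n/q^{2r}\ge n/H$. Apply Algorithm 1.

*Size and sparsity.* Each block column of $A_0$ is an isometry, so the columns of $A_0$ and of $A$ are unit vectors. The matrix $A_0$ differs from $F\otimes I_N$ by orthogonal factors on both sides. Hence $\|A\|^2\le\|F\|_F^2=H$. The number of rows is at most $\lceil n/n_1\rceil\cdot2sn_1/q\le4sn/q\le\rho n$.

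If $F_{\ell,X}\ne0$, then $\operatorname{rank}(X-X_\ell)\le2$. By Lemma 2, each column of $U_{X_\ell}^TU_XO_X$ then has at most $Q^4b$ non-zeros. So each column of $A$ has at most

$$sq^{2r}Q^6\le Q^7\le n^{7/(2r)}\le n^\gamma$$

non-zeros.

*Sparse vectors.* Put $k=\lfloor H^{-50}n_1\rfloor\ge H^{-52}n$. Let $x\in\mathbb R^{n_1}$ be a $k$-sparse unit vector. Fix $t$, and let $z=\Pi_tx$ and $v=v^t$ be as in Lemma 5. Write $z=(z_X)$ and $v=(v_X)$, with parts in $\mathbb R^N$. Each $v_X$ is a multiple of a vector in $S$, and each $z_X$ has at most $k\le\alpha N$ non-zeros.

Define a test vector $w$ by its blocks

$$w_\ell=U_{X_\ell}^T\sum_X\phi_X(\ell)\,T_Xv_X .$$

By Lemma 1(b), Lemma 4(a), and $(\sum_X|v_X|)^2\le H|v|^2$,

$$|w|^2=\sum_{X,X'}\langle\phi_X,\phi_{X'}\rangle\langle T_Xv_X,T_{X'}v_{X'}\rangle\le\Big(1+\frac Cq\Big)\Big(1+\frac1H\Big)|v|^2 .\tag{10}$$

Similarly,

$$\langle w,A_0z\rangle=\sum_{X,X'}\langle\phi_X,f_{X'}\rangle\langle T_Xv_X,T_{X'}z_{X'}\rangle .$$

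The terms with $X=X'$ sum to $\langle v,z\rangle=|v|^2$. The terms with $X-X'$ singular and non-zero vanish by Lemma 1(b). This is the essential step, because the discarded part of $z$ may be strongly correlated with $v$ across such pairs. Lemma 4(b) bounds the remaining terms, so

$$\langle w,A_0z\rangle\ge|v|^2-|v|/H .\tag{11}$$

By (10), (11), Cauchy–Schwarz and $|v|\le1$, we get $|A_0z|^2\ge|v|^2-C/q$. Averaging over $t$ with Lemma 5 gives $|A_1x|^2\ge1-2/s-C/q\ge1-\epsilon/2$. Direct sums and column deletion preserve this bound. Therefore

$$|Ax|^2\ge(1-\epsilon/2)|x|^2\qquad\text{for all $k$-sparse }x\in\mathbb R^n.\tag{12}$$

For the rest of the proof, let $|x|=1$ and write $x=h+u$, where $h$ holds the $k$ entries of largest modulus.

*Part (b).* Under the $\ell_1$ hypothesis, $|u|\le\|x\|_1/\sqrt k\le H^{-2}$. By (12) and $\|A\|\le\sqrt H$,

$$|ADx|\ge\sqrt{1-\epsilon/2}\,(1-H^{-2})-H^{-3/2}\ge\sqrt{1-\epsilon}$$

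for every $D$.

*Part (a).* The expectation is correct because the columns are unit vectors. For the tail, we use the splitting of Krahmer and Ward [17]:

$$|ADx|^2=|ADh|^2+2\langle A^TADh,Du\rangle+|ADu|^2 .$$

The first term is at least $(1-\epsilon/2)|h|^2$ by (12).

We have $\|u\|_\infty^2\le1/k$. Given the signs on the support of $h$, the second term is a sum of independent signs whose coefficient vector has norm at most $2H/\sqrt k$. By Hoeffding's inequality, it is at most $-\epsilon/4$ with probability at most $\exp(-c\epsilon^2k/H^2)$.

The third term is a quadratic form in the signs, with matrix $\operatorname{diag}(u)A^TA\operatorname{diag}(u)$. This matrix has trace $|u|^2$, operator norm at most $H/k$, and Frobenius norm at most $H/\sqrt k$. By (T4), the term is at most $|u|^2-\epsilon/4$ with probability at most $2\exp(-c\epsilon^2k/H^2)$.

Outside these two events, $|ADx|^2>1-\epsilon$. Finally, $c\epsilon^2k/H^2\ge H^{-57}n\ge3n/\Lambda$ and $n\ge\Lambda$. So the failure probability is at most $3e^{-3n/\Lambda}\le e^{-n/\Lambda}$. ■

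For fixed $\epsilon,\rho,\gamma$, part (a) is the lower half of (1), with $c_0=1/\Lambda$. The parameters may also vary with $n$. For fixed $\epsilon,\rho$, take $\gamma$ to be a suitable multiple of $(\log n)^{-1/3}$. This gives $d=\exp(O(\log^{2/3}n))$, while both the exponent and the order of lower RIP are $n\exp(-O(\log^{2/3}n))$.

Part (b) gives robust Basis Pursuit. Let $x$ have at most $n/\Lambda$ non-zeros, and suppose $\|y-\boldsymbol Px\|_2\le\sigma$. Let $\hat x$ minimize the $\ell_1$ norm under the same constraint. Then $\|\hat x-x\|_1\le2\sqrt{n/\Lambda}\,\|\hat x-x\|_2$, and hence

$$\|\hat x-x\|_2\le2\sigma/\sqrt{1-\epsilon}.$$

## IV. NECESSARY CONDITIONS ON THE COLUMN SPARSITY

We now show why Theorem 1 must leave the ensemble of [1], and why it is one-sided.

Say that $\boldsymbol P$ has *independent signs* if $\boldsymbol P_{ij}=\xi_{ij}M_{ij}$, where $M$ is an arbitrary random matrix and the $\xi_{ij}$ are independent uniform signs, independent of $M$. This includes Gaussian entries on any pattern, with or without column normalization. The proof below combines one step of the tree cancellation in [8] with Maurey's sampling argument [18].

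**Theorem 2.** *Let $\boldsymbol P\in\mathbb R^{m\times n}$ have independent signs and at most $d$ non-zeros per column, with $E|\boldsymbol Pe_j|^2\le1$ for all $j$. Let $\theta\in(0,1)$, $n\ge Cm/\theta^2$ and $R=\lceil Cd^2/\theta^2\rceil$, for a large absolute constant $C$.*

*With probability at least $1/2$, some non-zero $(R+1)$-sparse $x$ satisfies $|\boldsymbol Px|\le\theta|x|$. Moreover, some fixed $x\ne0$ satisfies*

$$\Pr(|\boldsymbol Px|\le\theta|x|)\ge\frac1{2n}\Big(e+\frac{2en}R\Big)^{-R}.\tag{13}$$

Proof: By Markov's inequality, with probability at least $7/9$ the set $J$ of columns of norm at most $3$ has size at least $n/2$. Condition on such an $M$. Keep only the columns in $J$, and delete zero rows.

Put $r_i=\sum_jM_{ij}^2$. For $l\in J$, define

$$z^l=\boldsymbol P^T\operatorname{diag}(1/r_i)\boldsymbol Pe_l,\qquad \mu_l=\sum_i\frac{M_{il}^2}{r_i},\qquad \kappa_l=\sum_{i,j}\frac{|M_{il}M_{ij}|}{r_i}.$$

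The $l$-th coordinate of $z^l$ is $\mu_l$, and $\|z^l\|_1\le\kappa_l$. We have $\sum_l\mu_l\le m$. By Cauchy–Schwarz in each row, $\sum_l\kappa_l\le d|J|$. So we can choose $l$, depending only on $M$, with $\mu_l\le6m/n$ and $\kappa_l\le3d$. Write $z=z^l$. Then

$$(\boldsymbol Pz-\boldsymbol Pe_l)_i=\sum_{i'\ne i}\sum_j\boldsymbol P_{ij}\boldsymbol P_{i'j}\boldsymbol P_{i'l}/r_{i'} .$$

The terms with $j=l$ form a vector of norm at most $3\mu_l$. For each $i$, the other terms involve distinct triples of signs and are therefore orthogonal. The vector they form has expected squared norm at most

$$9\sum_{i',j}M_{i'j}^2M_{i'l}^2/r_{i'}^2=9\mu_l .$$

With conditional probability at least $3/4$, we thus have $|\boldsymbol P(e_l-z)|\le3\mu_l+6\sqrt{\mu_l}\le\theta/4$.

Fix such signs. Average $R$ independent vectors from $\{0\}\cup\{\pm3d\,e_j:j\in J\}$, each with mean $z$. The average $v$ satisfies

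$$E\big(|v-z|^2+|\boldsymbol P(v-z)|^2\big)\le90d^2/R\le\theta^2/16 .$$

For some outcome, $x=e_l-v$ therefore has $|x|\ge1-\mu_l-1/4\ge1/2$ and $|\boldsymbol Px|\le\theta/2$. The total probability is at least $\frac79\cdot\frac34>\frac12$.

All such $x$ lie in a fixed set of size at most $n\binom{2n+R}{R}\le n(e+2en/R)^R$. One of them satisfies (13). ■

Take $\theta^2=1/2$, and let $m/n$ be a small constant. By Theorem 2, independent signs require $d=\Omega(\sqrt n)$, both for an exponent proportional to $n$ and for lower RIP of order proportional to $n$. Theorem 1 attains both with $d\le n^\gamma$.

The last statement adapts the argument of Chandar [3] and is included for completeness.

**Proposition 1.** *Let $\boldsymbol P$ be any random $m\times n$ matrix with $n\ge16m$ and unit columns, each with at most $d\le m$ non-zeros. Then some unit vector $x$ satisfies $\Pr(|\boldsymbol Px|^2\ge2)\ge(5em/d)^{-16d}$.*

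Proof: Entries with square at least $1/(2d)$ carry at least half of the squared norm of each column. Among the first $16m$ columns, some row therefore has squared mass at least $8$ in such entries. So that row has squared norm at least $8$ on some set of $16d$ of these columns.

Take a $1/2$-net of the unit sphere on each set of $16d$ of these columns. The union has at most $(5em/d)^{16d}$ points, and it always contains an $x$ with $|\boldsymbol Px|\ge\sqrt2$. ■

For such matrices, the upper half of (1) thus forces $d=\Omega(m)$.

## V. CONCLUSION

At a fixed compression ratio and distortion, the lower half of the inequality in [1] holds with $n^\gamma$ non-zeros per column, for every fixed $\gamma>0$. At small ratios, this is impossible for any ensemble with independent signs when $\gamma<1/2$.

The construction is an existence proof, and its constants are large. It gives $m=O(k)$ for fixed parameters, but not a bound $m=O(k\log(n/k))$ that is uniform as $n/k$ grows. We leave open whether that uniform bound is attainable below the square-root barrier, and whether subpolynomial sparsity is compatible with an exponent proportional to $n$.
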